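\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\PhiN}{\Phi_{\mathrm{N}}}
\newcommand{\PhiC}{\Phi_{\mathrm{C}}}
\newcommand{\Rad}{\mathfrak{R}}

\begin{document}

\title{Strategic Communication via the Gray-Wyner Network: Counterexamples and a Short Proof of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder that describes a source to two interacting decoders determines both what they learn and how their information is correlated. Bou Rouphael and Le Treust stated single-letter upper and lower bounds on the cost of such an encoder in the finite-alphabet Gray-Wyner network, when the decoders play the Bayes-Nash equilibrium that is worst for it. We show that both bounds are false as stated, and we give a short proof of corrected ones. The lower bound holds once the cardinality restrictions on the auxiliary variables are removed. The upper bound holds with the usual Gray-Wyner rate constraints and with correlated equilibria in the single-letter game. Under these rate constraints, Bayes-Nash equilibria may be kept if the private signals are independent given the public one, or if one decoder's cost does not depend on the other's action. Our examples show that none of the three corrections can be omitted.
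\end{abstract}

\section{Introduction}

We revisit the coding problem posed by Bou Rouphael and Le Treust in \cite{BL}. An encoder commits to a code for an i.i.d.\ source, with one public and two private messages. Two decoders then choose actions, and each of the three agents pays a cost that depends on the source and on both actions. The main result \cite[Theorem 1]{BL} places the encoder's optimal cost, under the worst equilibrium, between two single-letter expressions.

The commitment assumption is that of Bayesian persuasion, due to Kamenica and Gentzkow \cite{KG}, and the network is that of Gray and Wyner \cite{GW}. Le Treust and Tomala solve the problem with one decoder in \cite{LT}. Two decoders with a single private link are studied in \cite{BL21}, \cite{BL22}. Correlated equilibria were introduced by Aumann \cite{Aumann}, and we use their strategic-form version for Bayesian games, see Forges \cite{Forges}. Large signal spaces are known to eliminate equilibria by contagion, as in Rubinstein's electronic mail game \cite{Rubinstein}. This effect is bounded in \cite{KM} and used for information design in \cite{MOT}.

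In this paper, we show that \cite[Theorem 1]{BL} cannot be proved at its stated strength, because each of its two inequalities has counterexamples (Proposition~\ref{prop}). Its rate constraints spend the public rate twice. The decoders can use the other letters of a block as a correlation device. Finally, its auxiliary alphabets are too small for contagion. We prove instead a corrected statement (Theorem~\ref{thm}), with Gray-Wyner rates and correlated equilibria in the upper bound, and arbitrary finite alphabets in the lower bound. We do not claim that the two corrected bounds coincide. We know of no earlier correction or alternative proof.

The achievability argument of \cite{BL} uses essential equilibria, a chain of five games and three divergence estimates on beliefs. Ours replaces the equilibrium constraint by a penalty. The penalized cost is Lipschitz in the decoders' information, so one approximation lemma suffices, and neither genericity nor typical sequences are needed. The code is the likelihood encoder of \cite{Cuff}, \cite{SCP}. The lemma strengthens soft covering \cite{Wyner}, \cite{Cuff} to a distance taken from the comparison of experiments \cite{Torgersen}, and its proof follows the sampling method used to approximate zonoids \cite{BLM}, \cite{Talagrand}. The converse uses the same auxiliary variables as \cite{BL}, which go back to \cite{LT}.

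\subsection{Notations}

All alphabets are finite and logarithms are in base $2$. We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, $\|\cdot\|$ for the $\ell_1$ norm and $h$ for the binary entropy. For a measure $p$ and a channel $a$, $pa$ is the joint measure $p(y)a(v|y)$. The decoders are $\mathcal D_i$, $i\in\{1,2\}$, and $j=3-i$. The source $U^n$ is i.i.d.\ with law $P_U$.

\section{System Model}

We recall the model of \cite{BL}. Fix costs $c_k:\mathcal U\times\mathcal V_1\times\mathcal V_2\to\mathbb R$ for $k\in\{e,1,2\}$, and rates $\bR=(R_0,R_1,R_2)\in\mathbb R_+^3$.

\begin{definition}
An encoding $\sigma$ is a channel from $U^n$ to $(M_0,M_1,M_2)$, where $M_s$ takes $N_s=2^{\lfloor nR_s\rfloor}$ values. A strategy $\tau_i$ of $\mathcal D_i$ is a channel from its type $(M_0,M_i)$ to $V_i^n$. The decoders randomize independently, and
\[
c_k^n(\sigma,\tau_1,\tau_2)=\frac1n\sum_{t=1}^n\E\, c_k(U_t,V_{1,t},V_{2,t}).
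\]
\end{definition}

\begin{definition}
A pair $(\tau_1,\tau_2)$ belongs to the set $BNE(\sigma)$ of Bayes-Nash equilibria if each $\tau_i$ minimizes $c_i^n$ given $\tau_j$. Equivalently, each type of positive probability plays a best response. The encoder's optimal cost is
\[
\Gamma_e^n(\bR)=\inf_\sigma\ \max_{(\tau_1,\tau_2)\in BNE(\sigma)}c_e^n(\sigma,\tau_1,\tau_2).
\]
\end{definition}

\begin{remark}\label{rem:stage}
The $t$-th term of $c_k^n$ depends on $\tau_i$ only through its $t$-th marginal $\tau_{i,t}$, and these marginals can be chosen freely by taking their product. Hence $(\tau_1,\tau_2)\in BNE(\sigma)$ if and only if each pair $(\tau_{1,t},\tau_{2,t})$ is an equilibrium for the costs of stage $t$, as also noted in \cite{BL}. The type of $\mathcal D_i$ at stage $t$ is still the whole pair $(M_0,M_i)$.
\end{remark}

\section{Main Result}

Let $Q$ be a law of $(U,W_0,W_1,W_2)$ with marginal $P_U$. In the single-letter game $G(Q)$, decoder $\mathcal D_i$ observes $(W_0,W_i)$, chooses $V_i$ and pays $c_i(U,V_1,V_2)$. Its pure strategies form the set $\mathcal S_i$ of maps $\mathcal W_0\times\mathcal W_i\to\mathcal V_i$. We put
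\[
K_k(s_1,s_2)=\E\, c_k\big(U,s_1(W_0,W_1),s_2(W_0,W_2)\big).
\]

\begin{definition}
The regret of $\mu\in\Delta(\mathcal S_1\times\mathcal S_2)$ is
\begin{align*}
r(\mu)={}&\max_{\phi_1}\E_\mu\big[K_1(S_1,S_2)-K_1(\phi_1(S_1),S_2)\big]\\
&+\max_{\phi_2}\E_\mu\big[K_2(S_1,S_2)-K_2(S_1,\phi_2(S_2))\big],
\end{align*}
where $\phi_i$ ranges over the maps $\mathcal S_i\to\mathcal S_i$. We call $\mu$ a correlated equilibrium if $r(\mu)=0$, and we define
\begin{align*}
\PhiC(Q)&=\max\{\E_\mu K_e:\ r(\mu)=0\},\\
\PhiN(Q)&=\max\{\E_\mu K_e:\ r(\mu)=0,\ \mu\text{ a product}\}.
\end{align*}
\end{definition}

Products with zero regret are the mixed Nash equilibria. Thus $\PhiN(Q)$ is the encoder's cost under the worst Bayes-Nash equilibrium of $G(Q)$, and $\PhiN\le\PhiC$. We consider the following conditions on $Q$, imposed for $i=1,2$:
\begin{align}
&I(W_1;W_2|U,W_0)=0,\label{markov}\\
&R_0\ge I(U;W_0),\quad R_0+R_i\ge I(U;W_0,W_i),\label{outer}\\
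&R_0\ge I(U;W_0),\quad R_i\ge I(U;W_i|W_0),\label{inner}\\
&|\mathcal W_0|=|\mathcal V_1||\mathcal V_2|+1,\quad |\mathcal W_i|=|\mathcal V_i|.\label{card}
\end{align}
Symbols may have probability zero, so \eqref{card} also allows smaller alphabets. The two quantities defined in \cite{BL} are
\begin{align*}
\Gamma_e^\star(\bR)&=\inf\{\PhiN(Q):\ \eqref{markov},\eqref{outer},\eqref{card}\},\\
\hat\Gamma_e(\bR)&=\inf\{\PhiN(Q):\ \eqref{outer},\eqref{card}\}.
\end{align*}
According to \cite[Theorem 1]{BL}, $\limsup_n\Gamma_e^n\le\Gamma_e^\star$, and $\Gamma_e^n\ge\hat\Gamma_e$ for every $n$. Both assertions fail.

\begin{proposition}\label{prop}
Each of the following holds for some source and some cost functions.
\begin{enumerate}
\item At $\bR=(\frac12,\frac12,\frac12)$, $\Gamma_e^\star=0$ and $\Gamma_e^n>0.04$ for all $n$.
\item At $\bR=(0,1,1)$, where \eqref{outer} and \eqref{inner} are equivalent, $\inf_{n\ge2}\Gamma_e^n>\Gamma_e^\star$.
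\item At $\bR=(0,7,7)$, $\hat\Gamma_e\ge\frac{47}{128}$ and $\Gamma_e^n=0$ for all $n$.
\end{enumerate}
\end{proposition}

The examples are given in Section~\ref{sec:ex}. In the corrected statement, the auxiliary alphabets are arbitrary finite sets.

\begin{theorem}\label{thm}
Let $\bR\in\mathbb R_+^3$. For every $Q$ satisfying \eqref{markov} and \eqref{inner},
\begin{equation}\label{upper}
\limsup_{n\to\infty}\Gamma_e^n(\bR)\le\PhiC(Q).
\end{equation}
In \eqref{upper}, $\PhiC(Q)$ can be replaced by $\PhiN(Q)$ if
\begin{itemize}
\item[(a)] $W_1$ and $W_2$ are independent given $W_0$, or
\item[(b)] for some $i$, the cost $c_i$ does not depend on $v_j$.
\end{itemize}
Conversely, for every $n\ge1$,
\begin{equation}\label{lower}
\Gamma_e^n(\bR)\ge\inf\{\PhiN(Q):\ \eqref{outer}\}.
\end{equation}
\end{theorem}

\begin{remark}
Condition (a) follows from \eqref{markov} and \eqref{inner} when $R_1=0$ or $R_2=0$. When $R_0=0$ and (b) holds, Theorem~\ref{thm} gives the upper bound of \cite{BL} exactly as stated.
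\end{remark}

\section{Achievability Proof of Theorem \ref{thm}}

We first bound the cost of every equilibrium by a penalized cost. We then build a code whose penalized cost is close to the one obtained when the decoders observe i.i.d.\ signals. For i.i.d.\ signals, the letters other than the $t$-th act as a correlation device for stage $t$, which gives the single-letter bound.

After positive affine changes, we may assume that all costs lie in $[0,1]$. Fix $Q$ satisfying \eqref{markov} and \eqref{inner}, and $\varepsilon\in(0,1)$. Only the first $\ell=\lfloor(1-\varepsilon)n\rfloor$ source letters are encoded. Sequences of length $\ell$ are written in bold, and $(\bU,\bW_0,\bW_1,\bW_2)$ has law $Q^{\otimes\ell}$.

\subsection{Penalized Cost}

If (a) holds, let $\mathcal M$ be the set of product distributions on $\mathcal S_1\times\mathcal S_2$ and $\Phi=\PhiN(Q)$. Otherwise let $\mathcal M=\Delta(\mathcal S_1\times\mathcal S_2)$ and $\Phi=\PhiC(Q)$. The regret is continuous and nonnegative. On the compact set $\{\mu\in\mathcal M:\E_\mu K_e\ge\Phi+\varepsilon\}$ it does not vanish, so it is at least $1/\lambda$ there for some $\lambda>0$. Therefore
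\begin{equation}\label{penalty}
\E_\mu K_e-\lambda r(\mu)\le\Phi+\varepsilon\qquad\forall\mu\in\mathcal M.
\end{equation}
The constant $\Lambda=1+4\lambda$ does not depend on $n$.

\begin{definition}
For a channel $\kappa$ and an alphabet $\mathcal V$, let $\mathcal A_{\mathcal V}(\kappa)$ be the set of channels $a(v|y)=\sum_z\kappa(z|y)\tau(v|z)$, where $\tau$ is any channel into $\mathcal V$. For an input measure $p$, let $d_{p,\mathcal V}(\kappa,\kappa')$ be the Hausdorff distance, for $\|\cdot\|$, between the compact convex sets $\{pa:a\in\mathcal A_{\mathcal V}(\kappa)\}$ and $\{pa:a\in\mathcal A_{\mathcal V}(\kappa')\}$.
\end{definition}

Let $p$ be a nonnegative measure on $\mathcal U^\ell$, and let the decoders observe $\bu$ through conditionally independent channels $\kappa_1,\kappa_2$. At stage $t\le\ell$, choosing a strategy amounts to choosing $a_i\in\mathcal A_{\mathcal V_i}(\kappa_i)$, and the costs are
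\[
J_k(a_1,a_2)=\!\!\sum_{\bu,v_1,v_2}\!\!p(\bu)a_1(v_1|\bu)a_2(v_2|\bu)c_k(u_t,v_1,v_2).
\]

\begin{definition}
The penalized cost of stage $t$ is
\begin{align*}
F_t(p,\kappa_1,\kappa_2)={}&\max_{a_1,a_2}\min_{a_1',a_2'}\Big\{J_e(a_1,a_2)\\
&-\lambda\big[J_1(a_1,a_2)-J_1(a_1',a_2)\big]\\
&-\lambda\big[J_2(a_1,a_2)-J_2(a_1,a_2')\big]\Big\},
\end{align*}
where $a_i$ and $a_i'$ range over $\mathcal A_{\mathcal V_i}(\kappa_i)$.
\end{definition}

\begin{lemma}\label{lem:F}
Every equilibrium $(a_1,a_2)$ has $J_e(a_1,a_2)\le F_t$. The function $F_t$ is positively homogeneous in $p$. It changes by at most $\Lambda\|p-p'\|$ when $p$ is replaced by $p'$, and by at most $\Lambda d_{p,\mathcal V_i}(\kappa_i,\kappa_i')$ when $\kappa_i$ is replaced by $\kappa_i'$.
\end{lemma}

\begin{IEEEproof}
At an equilibrium, both brackets are nonpositive. The expression in braces is linear in $p$, with coefficients of absolute value at most $\Lambda$. It is a combination of five terms $J_k$ whose absolute weights sum to $\Lambda$. Each term moves by at most $d$ when $pa_i$ and $pa_i'$ move by at most $d$ in norm. Matching each element of one strategy set with a nearest element of the other gives the last claim.
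\end{IEEEproof}

\subsection{Codebook Generation}

Let $(Y,X)$ have law $q$, and let $L(y,x)=q(y|x)/q(y)$. Draw $X(1),\dots,X(N)$ independently from $q_X$, and set $\tilde q(y,m)=q(y|X(m))/N$. The \emph{likelihood encoder} of this codebook is the channel $\kappa(m|y)=\tilde q(y,m)/\tilde q_Y(y)$, chosen arbitrarily where $\tilde q_Y(y)=0$. We put $\delta(q,N)=0$ if $X$ and $Y$ are independent, and otherwise
\[
\delta(q,N)=\inf_{\theta>0}\Big\{\Prob\big(L(Y,X)>\theta\big)+\sqrt{\theta/N}\Big\}.
\]

\begin{lemma}\label{lem:sample}
For every alphabet $\mathcal V$, on average over the codebook,
\begin{align}
\E\|q_Y\kappa-\tilde q\|&\le2\delta(q,N),\label{soft}\\
\E\, d_{q_Y,\mathcal V}(\kappa,q_{X|Y})&\le(4|\mathcal V|+2)\,\delta(q,N).\label{haus}
\end{align}
\end{lemma}

Lemma~\ref{lem:sample} is proved in the Appendix.

For $\bw$ in the support of $\bW_0$, let $p^{\bw}$ be the law of $\bU$ given $\bW_0=\bw$, and let $Q_i^{\bw}(\bw_i|\bu)=\prod_tQ_{W_i|UW_0}(w_{i,t}|u_t,w_t)$. Apply \eqref{haus} to $q=p^{\bw}Q_i^{\bw}$. For each $\bw$ and $i$, we can then fix a private codebook of size $N_i$ whose likelihood encoder $\kappa_i^{\bw}$ satisfies
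\begin{equation}\label{private}
d_{p^{\bw},\mathcal V_i}(\kappa_i^{\bw},Q_i^{\bw})\le(4|\mathcal V_i|+2)\,\delta(p^{\bw}Q_i^{\bw},N_i).
\end{equation}
Let $q_0$ be the law of $(\bU,\bW_0)$. Draw a random public codebook $\bw(1),\dots,\bw(N_0)$ for $q_0$, with likelihood encoder $\kappa_0$.

The encoding $\sigma$ draws $M_0$ from $\kappa_0(\cdot|\bu)$. Given $M_0=m$, it draws $M_1$ and $M_2$ independently from $\kappa_1^{\bw(m)}(\cdot|\bu)$ and $\kappa_2^{\bw(m)}(\cdot|\bu)$.

\subsection{Analysis of the Approximation Error}

Let $\delta_0=\delta(q_0,N_0)$ and $\delta_i=\E\,\delta(p^{\bW_0}Q_i^{\bW_0},N_i)$, and fix $s\in\{0,1,2\}$. If $R_s=0$, the corresponding mutual information in \eqref{inner} vanishes, so $\delta_s=0$.

If $R_s>0$, take $\theta=2^{(1-\varepsilon/2)nR_s}$, so that $\theta/N_s\to0$. Under $Q^{\otimes\ell}$, $\log L$ is a sum of $\ell\le(1-\varepsilon)n$ i.i.d.\ terms. Their mean is $I(U;W_0)$ for $s=0$ and $I(U;W_s|W_0)$ otherwise, hence at most $R_s$. The law of large numbers gives $\Prob(L>\theta)\to0$. In all cases,
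\begin{equation}\label{eta}
\eta_n:=2\delta_0+\sum_{i=1}^2(4|\mathcal V_i|+2)\delta_i\longrightarrow0.
\end{equation}

\subsection{Analysis of Bayes-Nash Equilibria}

\begin{lemma}\label{lem:iid}
For all $t\le\ell$, $\ \E F_t(p^{\bW_0},Q_1^{\bW_0},Q_2^{\bW_0})\le\Phi+\varepsilon$.
\end{lemma}

\begin{IEEEproof}
For each value of $\bW_0$, choose a maximizing pair $(a_1,a_2)$. Realize these channels as $V_i=\psi_i(\bW_0,\bW_i,\zeta_i)$, with independent private randomizations $\zeta_1,\zeta_2$. Let $S_i\in\mathcal S_i$ be the random map obtained by viewing $\psi_i$ as a function of the two letters $(w_{0,t},w_{i,t})$, all other arguments being kept at their random values. Then $V_i=S_i(W_{0,t},W_{i,t})$.

Write $\bW_0^{-t}$ for $\bW_0$ without its $t$-th letter. The triple $(\bW_0^{-t},S_1,S_2)$ is independent of $(U_t,W_{0,t},W_{1,t},W_{2,t})$. Let $\mu$ be the conditional law of $(S_1,S_2)$ given $\bW_0^{-t}$. Under (a) it is a product, so $\mu\in\mathcal M$ in all cases.

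Let $\phi_1,\phi_2$ attain the maxima in $r(\mu)$. They depend only on $\bW_0^{-t}$, so $V_i'=\phi_i(S_i)(W_{0,t},W_{i,t})$ is a function of $(\bW_0,\bW_i,\zeta_i)$. Given $\bW_0=\bw$, it therefore defines a channel $a_i'\in\mathcal A_{\mathcal V_i}(Q_i^{\bw})$. By \eqref{markov}, $(V_1,V_1')$ and $(V_2,V_2')$ are independent given $(\bU,\bW_0)$, so the five terms $J_k$ are the expected costs of these actions given $\bW_0=\bw$. Using $(a_1',a_2')$ in the minimum and averaging over $\bW_0$, we get
\[
\E F_t(p^{\bW_0},Q_1^{\bW_0},Q_2^{\bW_0})\le\E\big[\E_\mu K_e-\lambda r(\mu)\big].
\]
We conclude by \eqref{penalty}.
\end{IEEEproof}

Let $P_m(\bu)=P_U^{\otimes\ell}(\bu)\kappa_0(m|\bu)$. Both decoders know $M_0$. By Remark~\ref{rem:stage}, a pair in $BNE(\sigma)$ therefore induces, for each $m$ and $t\le\ell$, an equilibrium for $(P_m,\kappa_1^{\bw(m)},\kappa_2^{\bw(m)})$. By Lemma~\ref{lem:F}, the encoder's cost at stage $t$ is at most
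\begin{align*}
&\sum_mF_t\big(P_m,\kappa_1^{\bw(m)},\kappa_2^{\bw(m)}\big)\\
&\quad\le\frac1{N_0}\sum_mF_t\big(p^{\bw(m)},\kappa_1^{\bw(m)},\kappa_2^{\bw(m)}\big)\\
&\qquad+\Lambda\sum_m\big\|P_m-p^{\bw(m)}/N_0\big\|.
\end{align*}
This bound does not depend on the equilibrium. Each $\bw(m)$ has the law of $\bW_0$. By \eqref{soft}, the mean of the bound over the public codebook is at most
\begin{align}
&\E F_t\big(p^{\bW_0},\kappa_1^{\bW_0},\kappa_2^{\bW_0}\big)+2\Lambda\delta_0\nonumber\\
&\quad\le\E F_t\big(p^{\bW_0},Q_1^{\bW_0},Q_2^{\bW_0}\big)+\Lambda\eta_n\label{step1}\\
&\quad\le\Phi+\varepsilon+\Lambda\eta_n,\label{step2}
\end{align}
where \eqref{step1} follows from Lemma~\ref{lem:F} and \eqref{private}, and \eqref{step2} from Lemma~\ref{lem:iid}. Each of the last $n-\ell\le\varepsilon n+1$ stages costs at most $1$. Summing over the stages and choosing a public codebook no worse than the average, we obtain
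\[
\Gamma_e^n(\bR)\le\Phi+2\varepsilon+\Lambda\eta_n+1/n.
\]
Let $n\to\infty$, using \eqref{eta}, and then $\varepsilon\to0$. This proves \eqref{upper} and case (a).

For case (b), say that $c_1$ does not depend on $v_2$, and let $r(\mu)=0$. Every $s_1$ of positive probability minimizes $K_1$, which does not depend on $s_2$. Every $s_2$ of positive probability is a best response to $\mu(\cdot|s_2)$. Hence $\mu$ is a mixture of the Nash equilibria $(\mu(\cdot|s_2),s_2)$, and $\PhiC(Q)=\PhiN(Q)$. \hfill\IEEEQED

\section{Converse Proof of Theorem \ref{thm}}

Fix $n$ and $\sigma$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the source and the messages. Let $Q$ be the law of $U=U_T$, $W_0=(M_0,T)$, $W_1=M_1$, $W_2=M_2$. The source is i.i.d., so for $M=M_0$ and for $M=(M_0,M_i)$,
\[
nI(U_T;M,T)=\sum_{t=1}^nI(U_t;M)\le I(U^n;M)\le H(M).
\]
Thus $Q$ satisfies \eqref{outer}.

A strategy of $\mathcal D_i$ in $G(Q)$ is a list $(\tau_{i,t})_{t\le n}$ of stage strategies. Since $T$ is public, two lists form an equilibrium exactly when they do so at each stage. The encoder then pays the average of its stage costs. By Remark~\ref{rem:stage},
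\[
\max_{(\tau_1,\tau_2)\in BNE(\sigma)}c_e^n(\sigma,\tau_1,\tau_2)=\PhiN(Q).
\]
Taking the infimum over $\sigma$ gives \eqref{lower}. \hfill\IEEEQED

\section{Counterexamples: Proof of Proposition \ref{prop}}\label{sec:ex}

\subsection{The Rate Constraints}

Let $U=(X_1,X_2)$ be two independent uniform bits. Let $\mathcal V_i=\{0,1\}$, $c_i=\ind\{v_i\ne x_i\}$, $c_e=c_1+c_2$ and $\bR=(\frac12,\frac12,\frac12)$. A constant $W_0$ and $W_i=X_i$ satisfy \eqref{markov}, \eqref{outer} and \eqref{card}, with $\PhiN=\PhiC=0$. So $\Gamma_e^\star=0$.

For any code and strategies, let $D_i$ be the average error probability of $\mathcal D_i$. By Fano's inequality and the concavity of $h$,
\[
\tfrac{3n}2\ge I(U^n;M_0,M_1,M_2)\ge n\big(2-h(D_1)-h(D_2)\big).
\]
Hence $h(D_i)\ge\frac14$ for some $i$, and $\Gamma_e^n\ge h^{-1}(\frac14)>0.04$. \hfill\IEEEQED

The codebooks in \cite[Sec.~IV-B]{BL} require \eqref{inner}, which does not follow from \eqref{outer}.

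\subsection{Correlation Across Letters}

Let $X_1$ be a uniform sign, and $Z$ an independent sign with $\E Z=\frac12$. Put $X_2=X_1Z$, $U=(X_1,X_2)$ and $\bR=(0,1,1)$. Note that $X_2$ is also uniform and independent of $Z$. An action $v_i=(\hat x_i,b_i,y_i)$ consists of two signs and a forecast $y_i\in\{-2,-1,0,1,2\}$. For a constant $\beta>0$ chosen below, let
\begin{align*}
c_i&=\ind\{\hat x_i\ne x_i\}+(y_i-4b_j)^2,\\
c_e&=\sum_{i=1}^2\Big(\beta\,\ind\{\hat x_i\ne x_i\}+\tfrac12\ind\{y_i=b_i\}\Big).
\end{align*}
Write $\Theta_i$ for the type of $\mathcal D_i$. A profile is an equilibrium exactly when, for both $i$, $\hat X_i$ is a most likely value of $X_i$ given $\Theta_i$ and $Y_i$ is a forecast nearest to $4\E[B_j|\Theta_i]$. The signs $B_i$ are unconstrained. With $\rho_i=B_i\,\E[B_j|\Theta_i]$, every equilibrium satisfies almost surely
\begin{equation}\label{forecast}
|\rho_i-\tfrac14|<\tfrac18\ \Rightarrow\ Y_i=B_i\ \Rightarrow\ |\rho_i-\tfrac14|\le\tfrac18.
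\end{equation}

\emph{One letter.} A constant $W_0$ and $W_i=X_i$ satisfy \eqref{markov}--\eqref{card}. The estimates are then correct in every equilibrium, so $\gamma=\PhiN(Q)\le1$ does not depend on $\beta$. Suppose that $\gamma=1$. By \eqref{forecast}, some equilibrium has $\rho_1,\rho_2\in[\frac18,\frac38]$ almost surely. Then each $B_i$ is the sign of $\E[B_j|X_i]$, so it is constant or equal to $\pm X_i$. This forces $|\rho_i|=|\E[B_j|X_i]|\in\{1,\frac12\}$, a contradiction. Therefore $\Gamma_e^\star\le\gamma<1$.

\emph{Several letters.} Fix $n\ge2$ and any $\sigma$. Let $\hat X_{i,t}$ be a most likely value of $X_{i,t}$ given $M_i$, chosen deterministically. With indices modulo $n$, put
\[
B_{i,t}=\hat X_{i,t}\hat X_{i,t+1},
\]
and let $Y_{i,t}$ be an optimal forecast. This is an equilibrium, and $\rho_{i,t}=\E[B_{1,t}B_{2,t}|M_i]$.

Let $D=\frac1n\sum_{i,t}\Prob(\hat X_{i,t}\ne X_{i,t})$, and suppose first that $D\le\frac12$. We have $H(M_i)\le n$, and $Z^n$ is independent of $X_i^n$. With Fano's inequality, this gives
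\begin{align*}
I(Z^n;M_i)&\le I(Z^n;M_i|X_i^n)\le H(M_i|X_i^n)\\
&=H(M_i)-n+H(X_i^n|M_i)\le nh(D).
\end{align*}
Put $\iota_t=I(Z_t;M_i|Z^{t-1})$, so that $\sum_t\iota_t\le nh(D)$. The $Z_t$ are independent, hence $I(Z_s,Z_t;M_i)\le\iota_s+\iota_t$ for $s\ne t$. By the inequalities of Pinsker and Jensen,
\[
\frac1n\sum_t\E\Big|\E[Z_tZ_{t+1}|M_i]-\tfrac14\Big|\le\sqrt{4\ln2\;h(D)}.
\]
Moreover $B_{1,t}B_{2,t}=Z_tZ_{t+1}$ unless one of the four estimates involved is wrong. On average over $t$, this has probability at most $2D$. Thus $\frac1n\sum_t\E|\rho_{i,t}-\frac14|\le4D+2\sqrt{h(D)}$. By \eqref{forecast} and Markov's inequality,
\[
\frac1n\sum_t\Prob(Y_{i,t}\ne B_{i,t})\le\omega(D):=32D+16\sqrt{h(D)}.
\]

Choose $D_0\in(0,\frac12]$ with $\omega(D_0)\le\frac{1-\gamma}2$, and set $\beta=1/D_0$. These constants depend on neither $n$ nor $\sigma$. If $D\ge D_0$, the encoder pays at least $1$. Otherwise it pays at least $1-\omega(D_0)$. Hence $\Gamma_e^n\ge\frac{1+\gamma}2>\gamma\ge\Gamma_e^\star$ for all $n\ge2$. \hfill\IEEEQED

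The reduction of types to their $t$-th letters in \cite[Lemma 11]{BL} overlooks such equilibria. Sending $M_i=X_i$ gives $\Gamma_e^1\le\gamma<\Gamma_e^2$, so the subadditivity of $n\Gamma_e^n$ invoked in \cite[Sec.~III]{BL} also fails for cost-dependent decoders.

\subsection{The Cardinality Restrictions}

Let $U,V_1,V_2$ be binary, with $\Prob(U=1)=\frac1{128}$. Let $\bR=(0,7,7)$ and
\[
c_i=v_i\big(1-3\max(u,v_j)\big),\qquad c_e=1-v_1.
\]
A type of $\mathcal D_i$ strictly prefers action $1$ exactly when it gives probability more than $\frac13$ to $\{U=1\}\cup\{V_j=1\}$.

\emph{A code of cost zero.} We use the information structure of \cite{Rubinstein}, with uniform weights. Independently for each $t$, the encoder sets $Z_t=1$ if $U_t=1$, and otherwise draws $Z_t$ uniformly from $\{2,\dots,128\}$. So $Z_t$ is uniform on $\{1,\dots,128\}$. It sends $\lceil Z_t/2\rceil$ to $\mathcal D_1$ and $\lfloor Z_t/2\rfloor$ to $\mathcal D_2$, using at most $7$ bits for each.

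The pair $\{z,z+1\}$ is a cell of the partition of $\mathcal D_1$ for odd $z$, and of $\mathcal D_2$ for even $z$. We claim that in any equilibrium, a decoder that learns $Z_t\in\{z,z+1\}$ plays $1$ at stage $t$, for $z=1,\dots,127$. Indeed, given its whole message, it assigns probability $\frac12$ to $Z_t=z$. On that event $U_t=1$ if $z=1$, and the other decoder plays $1$ by induction if $z>1$. Thus $V_{1,t}=1$ almost surely, and $\Gamma_e^n=0$.

\emph{Binary private signals.} We use a finite form of the critical path argument of \cite{KM}. Let $Q$ be any law with $|\mathcal W_1|=|\mathcal W_2|=2$, and condition on $W_0=w_0$. Start with all four types playing $0$. As long as some type of positive probability plays $0$ and strictly prefers $1$, switch it to $1$. A switched type keeps preferring $1$, so an equilibrium is reached after at most four switches.

Let $A$ be the event $\{U=1\}\cup\{V_1=1\}\cup\{V_2=1\}$ under the current strategies. Let $B$ be the event on which the type about to switch occurs. Then $\Prob(A\cap B)>\Prob(B)/3$, so $\Prob(B\setminus A)\le2\Prob(A)$. Each switch therefore at most triples the probability of $A$, and at the end $\Prob(V_1=1|w_0)\le81\,\Prob(U=1|w_0)$. Averaging over $w_0$ gives $\PhiN(Q)\ge1-\frac{81}{128}$. Hence $\hat\Gamma_e\ge\frac{47}{128}$. \hfill\IEEEQED

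The auxiliary variables in the converse of \cite{BL} need not satisfy \eqref{card}, and this example shows that their alphabets cannot be reduced to that size.

\appendix[Proof of Lemma \ref{lem:sample}]

If $X$ and $Y$ are independent, then $\tilde q=q_Y\kappa$, and both $\kappa$ and $q_{X|Y}$ are constant on the support of $q_Y$. Both left-hand sides vanish. Otherwise, fix $\theta>0$.

Let $\xi_1,\dots,\xi_N$ be i.i.d.\ uniform signs, independent of the codebook. For a bounded class $\mathcal F$ of functions of $x$, put
\begin{align*}
\Rad(\mathcal F)&=\E\sup_{f\in\mathcal F}\frac1N\sum_m\xi_mf(X(m)),\\
\nu(f)&=\frac1N\sum_mf(X(m))-\E f(X).
\end{align*}
We use two general inequalities, symmetrization and contraction \cite[Lemmas 26.2 and 26.9]{SB}. They state that, for either choice of sign,
\begin{align}
\E\sup_{f\in\mathcal F}\big(\pm\nu(f)\big)&\le2\Rad(\mathcal F),\label{symm}\\
\Rad(\{|f|:f\in\mathcal F\})&\le\Rad(\mathcal F).\label{contr}
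\end{align}

Let $\mathcal F_1$ be the class of functions $x\mapsto\sum_yq(y|x)g(y)$ with $|g|\le1$. Maximizing over $g$ gives
\begin{align}
\Rad(\mathcal F_1)&=\sum_yq(y)\,\E\Big|\frac1N\sum_m\xi_mL(y,X(m))\Big|\nonumber\\
&\le\Prob\big(L(Y,X)>\theta\big)+\sqrt{\theta/N}.\label{trunc}
\end{align}
This is the usual truncation in soft covering \cite{Cuff}. The terms with $L>\theta$ contribute at most the first summand, by the triangle inequality. For each $y$, the other terms have a sum with second moment at most $\theta/N$, because the signs are independent and $\E L(y,X(m))=1$.

Since $\tilde q=\tilde q_Y\kappa$, we have
\[
\|q_Y\kappa-\tilde q\|=\|q_Y-\tilde q_Y\|=\sup_{f\in\mathcal F_1}\nu(f).
\]
So \eqref{soft} follows from \eqref{symm} and \eqref{trunc}.

Let $\mathcal F_k$ be the class of pointwise maxima of $k$ members of $\mathcal F_1$. As in \cite[Ch.~9]{MRT}, the identity $\max(f,f')=\frac12(f+f'+|f-f'|)$ and \eqref{contr} give $\Rad(\mathcal F_{k+1})\le\Rad(\mathcal F_k)+\Rad(\mathcal F_1)$. Hence $\Rad(\mathcal F_k)\le k\,\delta(q,N)$.

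For a joint law $\pi(y,z)$, let $\mathcal B(\pi)$ be the set of laws $\sum_z\pi(y,z)\tau(v|z)$ on $\mathcal Y\times\mathcal V$, as $\tau$ ranges over all channels. Its support function at $g:\mathcal Y\times\mathcal V\to\mathbb R$ is
\[
\sum_z\max_v\sum_y\pi(y,z)g(y,v).
\]
With $f(x)=\max_v\sum_yq(y|x)g(y,v)$, this equals $\E f(X)$ for $\pi=q$, and $\frac1N\sum_mf(X(m))$ for $\pi=\tilde q$. By convex separation, the Hausdorff distance between two compact convex sets in $\ell_1$ is the largest gap between their support functions over $|g|\le1$. The distance between $\mathcal B(q)$ and $\mathcal B(\tilde q)$ is therefore $\sup_{f\in\mathcal F_{|\mathcal V|}}|\nu(f)|$. The class contains $0$, so this is at most $\sup\nu(f)+\sup(-\nu(f))$. By \eqref{symm}, its mean is at most $4|\mathcal V|\,\delta(q,N)$.

Finally, using the same $\tau$ on both sides shows that $\mathcal B(\tilde q)$ and $\mathcal B(q_Y\kappa)$ are within distance $\|q_Y\kappa-\tilde q\|$. Since $d_{q_Y,\mathcal V}(\kappa,q_{X|Y})$ is the distance between $\mathcal B(q_Y\kappa)$ and $\mathcal B(q)$, the triangle inequality and \eqref{soft} give \eqref{haus}. \hfill\IEEEQED

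\end{document}
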